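# Unintended Stratification: Lower Bounds on Qualification Rate Disparities in a Replicator Model with Several Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Raab and Liu showed that a group-blind classifier can preserve qualification rate disparities between identical, isolated groups of imitating agents, and that feedback control can remove them permanently. We ask how far these conclusions extend to $m$ classifiers. In our continuous-time replicator model, each classifier sees the score for its own task, agents imitate task by task, and qualifications interact in pairs with arbitrary fixed signs and strengths. Initial log-odds carry independent Gaussian noise of arbitrarily small scale $\delta$.

We prove that under Equalized Odds the expected between-group variance of qualification rates, summed over tasks and averaged over $[0,T]$, comes within $\alpha/4+O(\log(T/\delta)/T)$ of the ceiling set by the population-wide rates. Here $\alpha$ is the independence number of the interaction graph. The bound covers every such policy, even one that knows the state exactly, if mean initial log-odds are bounded and each group's population share is polynomially small in $\delta/T$. We also show that bringing groups to a common interior state requires group-specific information forever, at an explicit rate that is positive once any two tasks interact. For weak interactions around a stable equilibrium, both this rate and the constant $\alpha/4$ are optimal.

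## 1 Introduction

People face many classifiers at once. A bank, an employer and a landlord each judge a different qualification, and the effort spent on one changes the cost of another. Each institution can be audited for equal error rates across groups [3]. Such audits leave open what the institutions do together to a population that adapts to them.

Raab and Liu [1] studied a single classifier facing groups that differ only in size and initial qualification rate. Agents imitate successful peers within their own group. They found that an initial disparity survives convergence to an interior equilibrium, although the classifier satisfies Equalized Odds. They also found that group-specific feedback can eliminate the disparity for good. They expected that several classifiers with different tasks would break the symmetry between groups more robustly, and left this for future work.

Both findings rest on neutral stability: with one task, equal treatment neither widens nor narrows a gap in log-odds. We show that any pairwise interaction between tasks ends this neutrality, and we bound what policies can do about it.

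### 1.1 Our contributions

All results concern the continuous-time model of Section 2, with isolated groups, task-by-task imitation and pairwise interactions. Call a group *mixed* in a task if it has both qualified and unqualified members.

First, we confirm the expectation of [1] for retrained Bayes-optimal classifiers with analytic responses and weak interactions (Theorem 1). From almost every initial state in a trapping region, at most one group remains mixed in both tasks of an interacting pair.

Second, we prove an inequality valid for **every** policy when the initial state has Gaussian noise (Theorems 3 and 4). It bounds the time a group spends substantially mixed in interacting tasks by a logarithmic term plus the information its treatment carries about its initial state. This is our main tool. It yields a lower bound on disparity for all Equalized Odds policies over sufficiently small groups (Theorem 5). For example, suppose all pairs of tasks interact and the population-wide rates stay at $1/2$. Then, up to the error term, group membership explains at least a fraction $1-1/m$ of the variance in qualification, however alike the groups were at first. For complementary tasks we also give a deterministic bound with no limit on the horizon (Theorem 7).

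Third, we show that feedback control cannot remain a one-time remedy. Convergence to a common interior state needs a positive rate of group-specific information. For weak interactions we identify that rate exactly (Theorem 8).

### 1.2 Related work

Models of qualification responding to classification descend from Coate and Loury [2]. Mouzannar et al. [4], Liu et al. [5] and Zhang et al. [6] study their equilibria under fairness constraints, and Yin et al. [7] learn interventions when the dynamics are unknown. Hashimoto et al. [8] and Saig and Rosenfeld [9] obtain amplification or exclusion when groups have different data distributions. Couto et al. [10] apply replicator dynamics to strategic classification. These works concern one task. Dwork and Ilvento [11] study the composition of fair classifiers without population response.

The loss of mixed states under *fixed* payoffs is well known in genetics and game theory. See Wright [12], Kleinberg et al. [13], Mehta et al. [14] and Flokas et al. [15]. Theorem 1 adapts the argument of [13, 14]. Novak and Barton [16] prove that constant haploid selection removes variation at linkage equilibrium, and show that fluctuating selection can maintain it through linkage disequilibrium. These results do not limit a planner who varies payoffs adaptively. We know of no earlier quantitative bound that does so in this setting.

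Several techniques are borrowed. Estimating expansion through a monotone indefinite quadratic form follows Wojtkowski [17]. The sum of unstable eigenvalues is the classical data rate for stabilizing an equilibrium [18, 19], and volume growth underlies related bounds on invariance entropy [20]. The controller in Theorem 8 is a standard construction from that literature. Charging adaptivity by mutual information follows Russo and Zou [21], and Theorem 7 uses order preservation in cooperative systems [22]. What we add is an explicit global estimate that holds for all treatments and presupposes no target state, together with its consequences for disparity.

## 2 Formulation

*Proofs appear in Appendix B.*

There are $n\ge2$ groups with population shares $\mu_g>0$, the largest being $\mu_{\max}$, and there are $m$ tasks. For task $j$, an agent has a qualification $Y^j\in\{0,1\}$ and a score $X^j\in\mathbb R$, and receives a decision $\hat Y^j\in\{0,1\}$. Write

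$$s_g^j=\Pr(Y^j=1\mid G=g),\qquad \bar s^j=\sum_g\mu_gs_g^j,\qquad v_g^j=s_g^j(1-s_g^j).$$

Initial rates lie in $(0,1)$. In our running example, a bank and an employer serve the same isolated towns.

**Assumption 1.** Given $Y$ and $G$, the scores are independent, and $X^j$ has a positive, group-independent density $q^j_{Y^j}$. The ratio $q_1^j/q_0^j$ is strictly increasing. Classifier $j$ decides from $X^j$, its own random coins and, where permitted, the agent's group.

**Assumption 2.** An agent's success is

$$U(y,\hat y)=\sum_jU^j_{y^j\hat y^j}+\sum_{j<k}B_{jk}\,y^jy^k,$$

where $B$ is a symmetric matrix with zero diagonal.

The first sum consists of $m$ copies of the payoff in [1]. A positive $B_{jk}$ might mean that the habits needed to hold a job also make repaying a loan easier. A negative one might mean that the two compete for time.

The **interaction graph** on the tasks has edge set $\mathcal E=\{\{j,k\}:B_{jk}\ne0\}$. Let $\alpha$ be the size of its largest independent set. Unless stated otherwise, $B\neq0$. Set

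$$\eta=\min_{\{j,k\}\in\mathcal E}|B_{jk}|,\qquad \beta_j=\sum_k|B_{jk}|,$$

and let $p$ be the number of positive eigenvalues of $B$.

### 2.1 Time-dependence

Shares, densities and payoffs are fixed, while decision rules may change with time. Define

$$A_g^j(t)=\mathbb E\big[U^j_{1\hat Y^j}\mid Y^j=1,G=g\big]-\mathbb E\big[U^j_{0\hat Y^j}\mid Y^j=0,G=g\big].$$

This is the fitness difference $W_1-W_0$ of [1] for task $j$. It depends only on that classifier's true and false positive rates in group $g$. We call the bounded measurable path $A_g(\cdot)$ in $\mathbb R^m$ the group's **treatment**.

### 2.2 Replicator dynamics

**Assumption 3.** In each period of length $h$, every agent independently picks one role model per task from their own group, with probability proportional to $1+hU$. The agent copies that role model's qualification for that task.

A resident may thus take financial cues from one neighbor and career cues from another. Qualifications for different tasks are then independent within each group, and each rate obeys a discrete replicator equation. We take the limit $h\to0$ as our model:

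$$\dot s_g^j=v_g^j\big(A_g^j(t)+(Bs_g)^j\big).$$

Let $\sigma$ be the logistic function, applied coordinatewise. In log-odds $z_g=\sigma^{-1}(s_g)$, the model is

$$\dot z_g=A_g(t)+B\,\sigma(z_g).\tag{1}$$

## 3 Dynamics

**Definition.** The **total disparity** and the **within-group variance** are

$$\mathcal D=\sum_j\sum_g\mu_g(s_g^j-\bar s^j)^2,\qquad \mathcal V=\sum_j\sum_g\mu_gv_g^j.$$

By the law of total variance,

$$\mathcal D=\mathcal D_{\max}-\mathcal V,\qquad \mathcal D_{\max}:=\sum_j\bar s^j(1-\bar s^j).\tag{2}$$

Disparity reaches the ceiling $\mathcal D_{\max}$ exactly when a person's group determines all of their qualifications. An upper bound on $\mathcal V$ is therefore a lower bound on disparity.

If $B=0$ and all groups share a treatment, (1) conserves every difference $z_g-z_h$. This is the neutral case, which includes the continuous-time version of [1].

### 3.1 Equilibrium

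By [1, Theorem 1], a group-blind Bayes-optimal classifier uses a threshold $\phi_j$ with

$$\frac{q^j_1(\phi_j)}{q^j_0(\phi_j)}=\xi_j\,\frac{1-\bar s^j}{\bar s^j},$$

where $\xi_j>0$ is determined by its utilities. Under continual retraining, then, $A_g^j=F_j(\bar s^j)$ for some function $F_j$.

**Assumption 4** (used only where stated). For each $j$, the function $F_j$ is real analytic near an interval $[a_j,b_j]\subset(0,1)$, with $F_j(a_j)>\beta_j$ and $F_j(b_j)<-\beta_j$.

In words, retraining pushes each population-wide rate back toward an interior range, and the interactions are too weak to overcome it. By continuity, there is $c_0>0$ such that thresholds can produce every value of $A^j$ in $[-\beta_j-c_0,\beta_j+c_0]$.

In the main Gaussian example of [1], $F_j$ is analytic on $(0,1)$, with limits $0.4$ at $0$ and $-4.5$ at $1$. For copies of that example, Assumption 4 holds whenever every $\beta_j<0.4$, with intervals that exhaust $(0,1)$.

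**Theorem 1.** *Let Assumption 4 hold, and let every classifier be group-blind and Bayes-optimal at all times. For Lebesgue-almost every initial state with $\bar s^j\in[a_j,b_j]$ for all $j$, the state converges and each $\bar s^j$ stays in its interval. For each edge $\{j,k\}$, at most one group has both limiting rates $s_g^j,s_g^k$ in $(0,1)$. Consequently,*

$$\lim_{t\to\infty}\mathcal V(t)\le\frac{\alpha+|\mathcal E|\,\mu_{\max}}4.$$

With two towns, it follows that in at least $m-\alpha$ tasks one town ends wholly qualified or wholly unqualified. The gap in such a task is at least $\min(a_j,1-b_j)$. This does not shrink with the initial gap or with the strength of the interactions.

### 3.2 Stability

Theorem 1 concerns myopic classifiers. To treat arbitrary ones, we need a measure of instability that is meaningful away from equilibrium.

**Definition.** For $s\in[0,1]^m$, let $v^j=s^j(1-s^j)$ and $D(s)=\operatorname{diag}(v^1,\dots,v^m)$. The **instability rate** $\Lambda(s)$ is the sum of the positive eigenvalues of $D(s)^{1/2}BD(s)^{1/2}$.

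For the bank and the employer, $\Lambda=|B_{12}|\sqrt{v^1v^2}$.

**Proposition 2.** *For all $s$ and all $j\ne k$,*

$$\Lambda(s)\ge|B_{jk}|\sqrt{v^jv^k},\qquad\text{and}\qquad\sum_jv^j\le\frac\alpha4+\frac{m-\alpha}{\eta}\,\Lambda(s).$$

Groups that start exactly equal and are treated equally remain equal, so some initial variation is needed.

**Assumption 5** (used only where stated). Initially $z_g(0)=z_g^0+\delta\zeta_g$. The centers $z_g^0$ are deterministic and may coincide, $0<\delta\le1$, and the $\zeta_g$ are independent standard Gaussian vectors.

Write

$$L(T)=p\log\Big(1+\frac{\sqrt m\,\|B\|\,T}{2\delta}\Big).$$

**Theorem 3.** *Under Assumption 5, for every deterministic treatment and every $T\geq0$,*

$$\mathbb E\exp\int_0^T\Lambda(s_g(t))\,dt\le e^{L(T)}.$$

The proof follows a $p$-dimensional slice of initial states. Whatever the treatment, the slice expands at rate at least $\Lambda$ and never folds. Yet groups separate at bounded speed, so only polynomial volume is available to it.

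## 4 Interventions

A **policy** is any measurable assignment of decision rules to groups and times. It may be randomized, and it may depend on the exact initial state of every group. The resulting treatments are random paths. We measure how closely a policy is tailored to group $g$ by the mutual information, in nats,

$$I_g(T)=I\big(z_g(0);\,A_g|_{[0,T]}\big).$$

**Theorem 4.** *Under Assumption 5, every policy satisfies, for all $g$ and $T$,*

$$\mathbb E\int_0^T\Lambda(s_g(t))\,dt\le L(T)+I_g(T).$$

For example, sorting towns into $N$ tiers, each with a treatment planned in advance, adds at most $\log N$ to the bound. This is so even if the sorting uses the towns' exact states.

**Definition.** A policy satisfies **Equalized Odds** if, at all times, each classifier has the same true and false positive rates in every group.

All groups then share one treatment. Every group-blind policy is of this kind.

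**Theorem 5.** *Under Assumption 5, an Equalized Odds policy satisfies*

$$\frac1T\,\mathbb E\int_0^T\mathcal D\,dt\ \ge\ \frac1T\,\mathbb E\int_0^T\mathcal D_{\max}\,dt-\frac\alpha4-\frac{m-\alpha}{\eta}\cdot\frac{L(T)+\epsilon}{T}\tag{3}$$

*for $T>0$ in each of the following cases.*

*(a) The joint choice of the $m$ rules changes only at integer times and comes from a fixed menu of $N$ options. Then $\epsilon=\mu_{\max}\lceil T\rceil\log N$.*

*(b) The policy is unrestricted, and*

$$\mu_{\max}\le\Big(\frac{\delta}{2+T+r}\Big)^{C_B},\qquad r=\max_g\|z_g^0\|_\infty,$$

*where the constant $C_B$ depends only on $B$. Then $\epsilon=1$.*

Part (b) does not follow from Theorem 4, because real-valued thresholds can carry infinite information. Some restriction on $\mu_{\max}$ is necessary. Under Assumption 4, a common treatment can hold one chosen group at rate $1/2$ in every task, so that $\mathcal V\ge m\mu_{\max}/4$.

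Inequality (3) leaves open one route to equality, which is to lower the ceiling by making the whole population unanimous in most tasks. That route also shows that the constant is optimal.

**Proposition 6.** *Let Assumptions 4 and 5 hold with all $z_g^0=0$. There is a deterministic, group-blind schedule of thresholds, independent of $\delta$ and of the shares, for which*

$$\lim_{\delta\to0}\lim_{t\to\infty}\mathbb E\,\mathcal V(t)=\alpha/4.$$

When tasks are complements, we need neither randomness nor limits on the policy's precision or horizon. We can also let *decisions* interact, as when a loan is worth more to someone who is hired. Add $\sum_{j<k}\hat B_{jk}\hat y^j\hat y^k$ to $U$, and let $\gamma_j(t)$ be classifier $j$'s true positive rate minus its false positive rate. Under Equalized Odds, (1) becomes

$$\dot z_g=\tilde A(t)+\tilde B(t)\sigma(z_g),\qquad \tilde B_{jk}(t)=B_{jk}+\hat B_{jk}\gamma_j(t)\gamma_k(t),\tag{4}$$

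with $\tilde A$ common to all groups.

Say that $g$ **dominates** $h$ if $s_g^j(0)>s_h^j(0)$ for all $j$. Let $\omega$ be the largest total share of a set of groups in which none dominates another.

**Theorem 7.** *Suppose that, at all times, $\tilde B(t)$ has nonnegative entries that are at least $\eta>0$ on the edges $\mathcal E$ of a fixed graph with independence number $\alpha$. Then every solution of (4) satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathcal V\,dt\le\frac{\alpha+|\mathcal E|\,\omega}4.$$

*Under Assumption 5 with equal centers and equal shares, $\omega\to0$ almost surely as $n\to\infty$.*

**Feedback control.** We now allow group-specific thresholds. When $B=0$, a temporary intervention suffices: once the groups are close in log-odds, equal treatment keeps them close. With interactions, this fails.

**Theorem 8.** *Let Assumption 5 hold, allow any $B$, and fix $s^\star\in(0,1)^m$.*

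*(a) Every policy under which $s_g(t)\to s^\star$ almost surely has*

$$\liminf_{T\to\infty}I_g(T)/T\ge\Lambda(s^\star).$$

*(b) Under Assumption 4, for every $R>\Lambda(s^\star)$ there is a policy of group-specific thresholds under which every group converges to $s^\star$ and $\limsup_{T\to\infty}I_g(T)/T\le R$.*

By Proposition 2, $\Lambda(s^\star)>0$ exactly when $B\neq0$. To bring their towns to a common interior state, the bank and the employer must keep learning about each town, and acting on what they learn, indefinitely.

## 5 Discussion and limitations

With one task, equal treatment preserves the disparity it inherits. With interacting tasks and many small groups, it forces the typical group toward unanimity outside an independent set of tasks. If population-wide rates remain interior, different groups must become unanimous in different ways. No difference between groups in scores, payoffs or error rates is needed.

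Task-by-task imitation is essential. If agents copy whole qualification profiles, a common treatment conserves the odds ratios between groups for every pair of profiles, and neutrality returns. We have also assumed infinite, isolated groups and classifiers that ignore scores from other tasks. We prove nothing here about discrete steps of fixed size, higher-order interactions or exchange between groups.

For interactions of mixed sign and policies of unlimited precision, Theorem 5(b) reaches only horizons polynomial in $1/\mu_{\max}$. We have not optimized the exponent, and we do not know whether the restriction on the horizon can be removed. Finally, the error term in (3) grows as the interactions weaken, so stratification may be slow. Whether it occurs on a socially relevant time scale is an empirical question.

## A Notation

| Symbol | Meaning |
|---|---|
| $s_g,\ z_g,\ v_g$ | Qualification rates, log-odds and variances of group $g$ |
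| $A_g$ | Treatment of group $g$ |
| $B,\ \mathcal E,\ \alpha$ | Interaction matrix, its edges, and their independence number |
| $\eta,\ \beta_j,\ p$ | Weakest interaction, absolute row sums, number of positive eigenvalues |
| $\mathcal D,\ \mathcal D_{\max},\ \mathcal V$ | Total disparity, its ceiling, within-group variance |
| $\Lambda,\ L(T),\ I_g(T)$ | Instability rate, logarithmic bound, information about group $g$ |
| $e_j,\ \dagger,\ \succeq$ | Standard basis vector, pseudoinverse, semidefinite order |
| $C$ | A constant depending only on $B$, which may change between uses |

Unmarked norms are Euclidean or spectral, and logarithms are natural.

## B Proofs

We twice use the following fact. If a set $S$ of tasks contains $e(S)$ edges, then deleting one endpoint of each leaves an independent set. Hence

$$|S|\le\alpha+e(S).\tag{5}$$

### Proof of Theorem 1

We use two standard results.

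* A gradient trajectory of a real analytic function that stays in a compact subset of the domain converges to a critical point [23].
* If the linearization of a smooth flow at an equilibrium has a positive eigenvalue, the equilibrium has a neighborhood in which the points whose forward orbits never leave form a null set. This follows from the center-stable manifold theorem [24, Theorem III.7].

Since $\dot z_g$ is bounded, all rates stay in $(0,1)$ at finite times. We have

$$\frac{d\bar s^j}{dt}=\sum_g\mu_gv_g^j\big(F_j(\bar s^j)+(Bs_g)^j\big),\qquad |(Bs_g)^j|\le\beta_j.$$

This derivative is positive when $\bar s^j=a_j$ and negative when $\bar s^j=b_j$. So $\bar s^j$ stays in its interval.

Define

$$\Psi=\sum_j\int_{a_j}^{\bar s^j}F_j(x)\,dx+\frac12\sum_g\mu_g\,s_g^\top Bs_g.$$

Then $\dot s_g^j=(v_g^j/\mu_g)\,\partial\Psi/\partial s_g^j$. Substitute $s_g^j=\sin^2\big(u_g^j/(2\sqrt{\mu_g})\big)$, for which $(ds_g^j/du_g^j)^2=v_g^j/\mu_g$. The dynamics become $\dot u=\nabla_u\Psi$. As a function of $u$, $\Psi$ is analytic near the compact set where $u_g^j\in[0,\pi\sqrt{\mu_g}]$ and $\bar s^j\in[a_j,b_j]$. The trajectory therefore converges to a critical point.

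Call a critical point *bad* if two groups $g\ne h$ are both mixed in both tasks of an edge $\{j,k\}$. At such a point, put $w=e_j+\operatorname{sgn}(B_{jk})e_k$. Move $s_g$ by $\tau w/\mu_g$ and $s_h$ by $-\tau w/\mu_h$. No population-wide rate changes, so

$$\frac{d^2\Psi}{d\tau^2}=2|B_{jk}|\Big(\frac1{\mu_g}+\frac1{\mu_h}\Big)>0.$$

The four moving coordinates are interior, so this line lifts to a smooth curve in $u$. Hence the Hessian at a bad point has a positive eigenvalue.

Cover the bad points by countably many of the neighborhoods described above. A trajectory converging to a bad point lies in one of the associated null sets at some integer time. The flow maps are local diffeomorphisms, so the initial states of such trajectories form a null set.

At any other limit, let $S_g$ be the set of tasks in which $g$ is mixed. Each edge lies in at most one $S_g$. By (5),

$$4\mathcal V\le\sum_g\mu_g|S_g|\le\alpha+|\mathcal E|\mu_{\max}.\qquad\blacksquare$$

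### Proof of Proposition 2

Evaluate the quadratic form of $D^{1/2}BD^{1/2}$ at $(e_j\pm e_k)/\sqrt2$. This shows that its largest eigenvalue is at least $|B_{jk}|\sqrt{v^jv^k}$, which is the first claim.

Now sort the $v^j$ in decreasing order. The first $\alpha+1$ tasks contain an edge, so the $(\alpha+1)$-st value is at most $\Lambda/\eta$. So are all later values. Each of the first $\alpha$ values is at most $1/4$. $\blacksquare$

### Three lemmas on expansion

Write $B=B_+-B_-$ for the decomposition into positive semidefinite parts with orthogonal ranges. Let $E_+$ be the range of $B_+$. Define

$$|w|_\pm^2=w^\top B_\pm^\dagger w,\qquad Q(w)=w^\top B^\dagger w=|w|_+^2-|w|_-^2.$$

Factor $B_+=PP^\top$ with $P\in\mathbb R^{m\times p}$. Then $\|P^\dagger w\|=|w|_+$ and $P^\dagger B=P^\top$.

Fix a treatment $A$ and drop the group index. Solutions of (1) depend smoothly on $z(0)$. The derivative $\Phi(t)=\partial z(t)/\partial z(0)$ satisfies $\dot\Phi=BD\Phi$, where $D=D(s(t))$. Put

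$$M=\Phi P,\qquad J=P^\dagger M,\qquad \ell_t=\log|\det J(t)|.$$

On a translate of $E_+$, consider the **slice map** that sends $z(0)$ to the orthogonal projection of $z(T)$ onto $E_+$. In the basis given by the columns of $P$, its derivative is $J(T)$. Its Jacobian is therefore $e^{\ell_T}$.

**Lemma B.1.** *The slice map is injective. All singular values of $J(t)$ are at least $1$, and $\ell_T\ge\int_0^T\Lambda(s(t))\,dt$.*

*Proof.* Let $\Delta$ be the difference of two solutions, with $0\ne\Delta(0)\in E_+$, and let $\Delta s$ be the difference of their rates. Since $\dot\Delta=B\,\Delta s$, the vector $\Delta$ stays in the range of $B$. As $\sigma$ is increasing,

$$\frac d{dt}Q(\Delta)=2\Delta^\top B^\dagger B\,\Delta s=2\Delta^\top\Delta s\ge0.$$

Thus $|\Delta(T)|_+^2\ge Q(\Delta(T))\ge Q(\Delta(0))>0$, which proves injectivity.

The columns of $M$ also stay in the range of $B$. So $\Gamma=M^\top B^\dagger M$ satisfies $\Gamma(0)=\mathrm{Id}$ and $\dot\Gamma=2M^\top DM\succeq0$. Hence

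$$J^\top J=M^\top B_+^\dagger M\succeq\Gamma\succeq\mathrm{Id}.\tag{6}$$

This proves the claim about singular values.

Let $K=M\Gamma^{-1}M^\top\succeq0$. We claim that $K\succeq B$. Given $u\in\mathbb R^m$, set $w=(B-K)u$, which lies in the range of $B$. Then

$$M^\top B^\dagger w=M^\top u-\Gamma\Gamma^{-1}M^\top u=0.$$

So $w$ is $Q$-orthogonal to the column space of $M$. That space has dimension $p$, and $Q$ is positive definite on it. Since $Q$ has only $p$ positive eigenvalues, $Q(w)\le0$. On the other hand, $KB^\dagger w=0$, so

$$Q(w)=u^\top(B-K)B^\dagger w=u^\top w=u^\top(B-K)u.$$

This proves the claim.

Thus $D^{1/2}KD^{1/2}$ is positive semidefinite and dominates $D^{1/2}BD^{1/2}$. Taking its trace in an eigenbasis of the latter matrix gives

$$\frac12\frac d{dt}\log\det\Gamma=\operatorname{tr}\big(D^{1/2}KD^{1/2}\big)\ge\Lambda(s(t)).$$

Integrate, and use $\ell_T\ge\frac12\log\det\Gamma(T)$ from (6). $\blacksquare$

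**Lemma B.2.** *If $z(0)\sim\mathcal N(z^0,\delta^2\mathrm{Id})$, then $\mathbb Ee^{\ell_T}\le e^{L(T)}$.*

*Proof.* Let the columns of $O$ be an orthonormal basis of $E_+$. Condition on the component of $z(0)$ orthogonal to $E_+$. The coordinates $x=O^\top(z(0)-z^0)$ remain independent, each with the density $\varphi$ of $\mathcal N(0,\delta^2)$. Up to an additive constant, the slice map is

$$f(x)=x+O^\top B\int_0^T\big(s(t)-\tfrac12\mathbf 1\big)\,dt.$$

Hence $|f_i(x)-x_i|\le\rho:=\frac12\sqrt m\|B\|T$, and so $\varphi(x_i)\le\varphi\big((|f_i(x)|-\rho)_+\big)$. By Lemma B.1, $f$ is injective, so we may substitute $y=f(x)$:

$$\int e^{\ell_T}\prod_i\varphi(x_i)\,dx\le\int_{\mathbb R^p}\prod_i\varphi\big((|y_i|-\rho)_+\big)\,dy=\Big(1+\frac{2\rho}{\sqrt{2\pi}\,\delta}\Big)^p\le e^{L(T)}.\qquad\blacksquare$$

**Lemma B.3.** *For every treatment, the gradient of $\ell_T$ with respect to $z(0)$ satisfies*

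$$\|\nabla\ell_T\|\le C(1+T)^{(m+4)/2}\,e^{(m+2)\ell_T}.$$

*Proof.* **Step 1: $\ell_t$ is nondecreasing.** Since $\dot J=P^\top DM$,

$$\dot\ell_t=\operatorname{tr}\big(DMJ^{-1}P^\top\big)=\sum_jv^j\,e_j^\top w_j,\qquad w_j=MJ^{-1}P^\top e_j.$$

We have $P^\dagger w_j=P^\top e_j$. So the component of $w_j$ in $E_+$ is $B_+e_j$, and $|w_j|_+^2=(B_+)_{jj}$. Because $w_j$ lies in the column space of $M$, it has no component in $\ker B$, and $|w_j|_-\le|w_j|_+$. By Cauchy–Schwarz,

$$e_j^\top w_j\ge(B_+)_{jj}-\sqrt{(B_-)_{jj}}\;|w_j|_-\ge0.$$

The last inequality uses $(B_-)_{jj}=(B_+)_{jj}$, which holds because $B_{jj}=0$.

**Step 2: $\|\Phi(t)\|\le C\sqrt{1+t}\,e^{\ell_t}$.** Fix $t$ and a unit vector $u$. Set

$$c=J(t)^{-1}P^\dagger\Phi(t)u,\qquad w(\tau)=\Phi(\tau)(u-Pc).$$

Then $\dot w=BDw$, $|w(t)|_+=0$ and $|w(0)|_-=|u|_-$. The component $k$ of $w$ in $\ker B$ is constant, with $\|k\|\le1$. Completing the square and using $D\preceq\frac14\mathrm{Id}$,

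$$\frac d{d\tau}Q(w)=2(w-k)^\top Dw\ge-\tfrac12k^\top Dk\ge-\tfrac18.$$

Integrating over $[0,t]$ gives

$$|w(0)|_+^2+|w(t)|_-^2\le|u|_-^2+t/8.$$

Since $\|c\|\le|u|_++|w(0)|_+$, both $\|c\|$ and $\|w(t)\|$ are at most $C\sqrt{1+t}$.

The singular values of $J(t)$ are at least $1$, so $\|J(t)\|\le e^{\ell_t}$. Therefore

$$|M(t)c|_-\le|M(t)c|_+\le e^{\ell_t}\|c\|.$$

The vector $M(t)c$ lies in the range of $B$, so $\|M(t)c\|\le Ce^{\ell_t}\|c\|$. The identity $\Phi(t)u=w(t)+M(t)c$ completes this step.

**Step 3: differentiation.** By Steps 1 and 2,

$$\Xi:=\max_{t\le T}\|\Phi(t)\|\le C\sqrt{1+T}\,e^{\ell_T}.$$

Since $\operatorname{tr}(BD)=0$, we have $\det\Phi=1$, and thus $\|\Phi(t)^{-1}\|\le\Xi^{m-1}$. Let $\partial$ denote the derivative with respect to $z(0)$ in a unit direction. Then $\|\partial D(t)\|\le\Xi$, because $|\sigma''|\le1$. Variation of constants gives

$$\partial\Phi(T)=\Phi(T)\int_0^T\Phi(t)^{-1}B\,(\partial D(t))\,\Phi(t)\,dt,$$

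so $\|\partial\Phi(T)\|\le\|B\|\,T\,\Xi^{m+2}$. Finally, $\partial\ell_T=\operatorname{tr}\big(J(T)^{-1}P^\dagger(\partial\Phi(T))P\big)$ and $\|J(T)^{-1}\|\le1$. $\blacksquare$

### Proof of Theorem 3

Combine Lemmas B.1 and B.2. $\blacksquare$

### Proof of Theorem 4

The quantity $\ell_T$ is a continuous function of $(z(0),A)\in\mathbb R^m\times L^1([0,T];\mathbb R^m)$. It is nonnegative by Lemma B.1 and bounded by Grönwall's inequality. Let $\mathbb P$ be the joint law of $z_g(0)$ and $A_g|_{[0,T]}$, and let $\mathbb P'$ be the product of its marginals. The Donsker–Varadhan inequality [25] states that

$$\mathbb E_{\mathbb P}\,\ell_T\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E_{\mathbb P'}e^{\ell_T}.$$

The first term on the right is $I_g(T)$. Under $\mathbb P'$ the treatment is independent of the initial state, so Lemma B.2 bounds the second term by $L(T)$.

Under any policy, the realized trajectory solves (1) with the realized treatment. Lemma B.1 therefore gives $\int_0^T\Lambda\,dt\le\ell_T$ on every sample path. $\blacksquare$

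### Proof of Theorem 5

Let $A$ be the common treatment on $[0,T]$. By (2) and Proposition 2, it suffices to prove

$$\mathbb E\sum_g\mu_g\int_0^T\Lambda(s_g)\,dt\le L(T)+\epsilon.\tag{7}$$

**(a)** The initial states are independent, so the chain rule for mutual information gives

$$\sum_gI_g(T)\le I\big(z_1(0),\dots,z_n(0);A\big)\le H(A)\le\lceil T\rceil\log N.$$

Average Theorem 4 with the weights $\mu_g$.

**(b)** Put $\Theta=(2+T+r)/\delta\ge2$. We bound the integral in (7) by a Lipschitz function of the initial state, and then control all such functions at once.

Let $\chi=1+T\max_s\Lambda(s)$ and $\ell^\star=L(T)+\log(2\chi)$. For $x\ge0$, define

$$\psi(x)=\min(x,\ell^\star+1)+\chi\min\big(1,(x-\ell^\star)_+\big).$$

For each deterministic treatment $A'$, let $f_{A'}(z)=\psi(\ell_T(z,A'))$. It has three properties.

1. The trajectory from $z$ under $A'$ satisfies $\int_0^T\Lambda\,dt\le\min(\ell_T,\chi)\le f_{A'}(z)$.
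2. By Lemma B.2 and the inequalities of Jensen and Markov,
$$\mathbb Ef_{A'}(z_g(0))\le\mathbb E\ell_T+\chi\Pr(\ell_T>\ell^\star)\le L(T)+\tfrac12.$$
3. There is $\kappa\in[1,\Theta^C]$, independent of $A'$, such that $0\le f_{A'}\le\kappa$ and $f_{A'}$ is $\kappa$-Lipschitz. Indeed, $\psi$ is $(1+\chi)$-Lipschitz and constant above $\ell^\star+1$. Below that level, Lemma B.3 applies with $e^{\ell^\star}\le\Theta^C$.

Let $\hat\nu$ be the random measure with mass $\mu_g$ at $z_g(0)$, and let $\nu=\mathbb E\hat\nu$. Let $\Omega$ be the cube centered at the origin with half-side $r+4\sqrt{m\kappa}$. Chebyshev's inequality gives $\nu(\Omega^c)\le1/(16\kappa)$.

Partition $\Omega$ into $N'\le\Theta^C$ cells $\Omega_i$ of diameter at most $1/(16\kappa)$. By property 3, simultaneously for all $A'$,

$$\int f_{A'}\,d\hat\nu\le\int f_{A'}\,d\nu+\frac1{16}+\kappa\,\hat\nu(\Omega^c)+\kappa\sum_i|\hat\nu(\Omega_i)-\nu(\Omega_i)|.$$

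By property 2, the first term on the right is at most $L(T)+\frac12$. The resulting bound does not involve $A'$, so it holds for the realized treatment however that was chosen.

Independence gives $\operatorname{Var}\hat\nu(\Omega_i)\le\mu_{\max}\nu(\Omega_i)$. By Cauchy–Schwarz, the last sum has expectation at most $\sqrt{N'\mu_{\max}}$. With property 1, the left side of (7) is therefore at most

$$L(T)+\tfrac12+\tfrac18+\kappa\sqrt{N'\mu_{\max}}.$$

For large enough $C_B$, the hypothesis $\mu_{\max}\le\Theta^{-C_B}$ makes this at most $L(T)+1$. $\blacksquare$

### Proof of Proposition 6

Let $S$ be an independent set of size $\alpha$. For $k\notin S$, set $A^k=-\beta_k-c_0$. Define a reference trajectory $\hat z$ from $\hat z(0)=0$ by holding the coordinates in $S$ at zero and evolving the others by (1). Write $\hat s=\sigma(\hat z)$. For $j\in S$, set $A^j(t)=-(B\hat s(t))^j$. Thresholds realize these values, and $\hat z$ solves (1) under this treatment.

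Take any solution under the same treatment. For $k\notin S$, we have $s^k(t)\le e^{z^k(0)-c_0t}$. For $j\in S$, independence of $S$ gives

$$z^j(t)=z^j(0)+\sum_{k\notin S}B_{jk}\int_0^t(s^k-\hat s^k)\,d\tau.$$

So $z^j(t)$ converges. By continuous dependence and dominated convergence, its limit tends to $0$ as $z(0)\to0$. Hence $\lim_{t\to\infty}\sum_jv^j(t)$ exists and tends to $\alpha/4$ as $z(0)\to0$. Bounded convergence gives the claim. $\blacksquare$

### Proof of Theorem 7

Fix $\theta\in(0,1/4)$, and let $S_g(t)=\{j:v_g^j(t)\ge\theta\}$.

Suppose $g$ dominates $h$, and put $w=z_g-z_h$. While all coordinates of $w$ are positive, $\dot w=\tilde B(t)(s_g-s_h)\ge0$. So they remain positive and are nondecreasing.

Fix an edge $\{j,k\}$, and consider a time at which it lies in both $S_g$ and $S_h$. The set $\{\sigma'\ge\theta\}$ is an interval contained in $[-\log(1/\theta),\log(1/\theta)]$. At almost every such time, therefore,

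$$\frac d{dt}(w^j+w^k)\ge\eta\theta\,(w^j+w^k),\qquad w^j+w^k\le4\log(1/\theta).$$

Since $w^j+w^k$ never decreases, these times have total measure at most

$$\frac1{\eta\theta}\left(\log\frac{4\log(1/\theta)}{w^j(0)+w^k(0)}\right)_+.$$

There are finitely many edges and pairs of groups. So, outside a set of times of finite measure, the groups whose $S_g$ contains a given edge have total share at most $\omega$. By (5), at those times,

$$\mathcal V\le\frac14\sum_g\mu_g|S_g|+m\theta\le\frac{\alpha+|\mathcal E|\omega}4+m\theta.$$

Average over time, let $T\to\infty$, and then let $\theta\to0$.

For the last claim, split each coordinate axis into $N$ intervals of equal Gaussian probability. The resulting $N^m$ cells lie on at most $mN^{m-1}$ diagonals, along which all indices increase together. A set of groups without domination meets at most one cell on each diagonal. By the strong law, each cell's share tends to $N^{-m}$. Thus $\limsup_n\omega\le m/N$ almost surely, for every $N$. $\blacksquare$

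### Proof of Theorem 8

**(a)** The case $B=0$ is trivial. Otherwise, bounded convergence gives $\frac1T\mathbb E\int_0^T\Lambda(s_g)\,dt\to\Lambda(s^\star)$. Since $L(T)/T\to0$, the claim follows from Theorem 4.

**(b)** We control each group separately. Put $x=z-\sigma^{-1}(s^\star)$ and $A=-Bs^\star+u$. Then

$$\dot x=Wx+u+O(\|x\|^2),\qquad W=BD(s^\star).$$

The matrix $W$ is similar to $D(s^\star)^{1/2}BD(s^\star)^{1/2}$. It therefore has an eigenbasis with real eigenvalues $\lambda_i$, whose positive parts sum to $\Lambda(s^\star)$. Let $\|\cdot\|_*$ be the maximum norm in this basis. Choose $\tau>0$ with $\Lambda(s^\star)+m\log(5)/\tau\le R$.

*Local phase.* Suppose $\|x\|_*\le\varrho$ at the start of a period of length $\tau$. Divide the $i$-th side of this box into $N_i=\lceil4e^{\lambda_i\tau}\rceil$ equal intervals. Record the cell containing $x$, and let $c$ be its center. With time measured from the start of the period, apply

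$$u(t)=-e^{Wt}c/\tau.$$

The linearized solution is $e^{Wt}(x(0)-tc/\tau)$, whose norm at time $\tau$ is at most $\varrho/4$. By Grönwall's inequality, the true solution is $O_\tau(\varrho)$ throughout the period and differs from the linearized one by $O_\tau(\varrho^2)$.

Hence there is $\varrho_0>0$ such that, for all $\varrho\le\varrho_0$, we have $\|x(\tau)\|_*\le\varrho/2$ and $\|u(t)\|_\infty\le c_0$. Thresholds can therefore realize this control. Repeating it with radii $\varrho_0,\varrho_0/2,\dots$ gives $x(t)\to0$. Each record has entropy at most

$$\sum_i\log N_i\le\tau\Lambda(s^\star)+m\log5\le R\tau.$$

*Initial phase.* At multiples of a small time $\tau_0$, record whether $\|x\|_*\le\varrho_0$. If so, begin the local phase. Otherwise, record the signs of the coordinates $x^j$, counting zero as positive. Apply $A^j=-(\beta_j+c_0)\operatorname{sgn}(x^j)$ until the next record. In one step, $|x^j|$ is replaced by at most

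$$\max\big(|x^j|-c_0\tau_0,\ (2\beta_j+c_0)\tau_0\big).$$

For small enough $\tau_0$, this phase ends within $1+\|x(0)\|_\infty/(c_0\tau_0)$ steps. Its records form a prefix-free binary code of finite expected length, so they have finite entropy $H_0$.

The treatment on $[0,T]$ is determined by the records of the initial phase and the first $\lceil T/\tau\rceil$ records of the local phase. Therefore

$$I_g(T)\le H_0+R\tau\lceil T/\tau\rceil,$$

and $\limsup_{T\to\infty}I_g(T)/T\le R$. $\blacksquare$
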